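# A Sharp Mixing Threshold for Oja's Algorithm on Stationary Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Oja's algorithm recovers the principal subspace of a geometrically ergodic time series, and Chen, Yang, Wang and Zhao (2018) asked how far this assumption can be weakened. We find the exact limit for consistency. For sub-Gaussian stationary Markov chains with nondegenerate noise, a mixing rate guarantees consistency if and only if it is $o(1/(\log k\log\log k))$ at lag $k$. For bounded chains the condition is $o(1/\log k)$. The lower bound is a single chain on which batch PCA is strongly consistent, while Oja's algorithm, infinitely often, does hardly better than guessing among the stationary points. Downsampling does not move the threshold. For a general ergodic series, we show that the constant step sizes that fail satisfy a series test, and that this test is sharp.

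## 1 Introduction

Much of statistical learning reduces to
$$\min_u\ \mathbb E f(u,Z)\quad\text{subject to } u\in\mathcal U,$$
and the standard solver is the stochastic gradient method of Robbins and Monro (1951). For convex problems, its theory extends to dependent samples (Duchi et al., 2012). Nonconvex problems are harder, because the iterate can linger near saddle points.

The basic test case is streaming PCA,
$$U^*\in\operatorname*{argmax}_{U\in\mathbb R^{m\times r}}\operatorname{tr}(U^\top\Sigma U)\quad\text{subject to } U^\top U=I_r,\tag{1}$$
where $\Sigma$ is the covariance of a stationary time series. Chen et al. (2018) study Oja's algorithm (Oja, 1982) on a downsampled, geometrically ergodic series. In their diffusion analysis, the algorithm with step size $\eta$ travels from a saddle point to the optimum in order $\eta^{-1}\log(1/\eta)$ iterations, with probability $3/4$. They leave weaker forms of dependence as an open direction.

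Since the sample covariance converges for every ergodic series, one might expect that no mixing rate is needed. We show that one is needed, and that it is set by the time to leave a saddle point. A disturbance lasting about $1/\eta$ iterations can place the iterate on a saddle point, and recovery then takes $\log(1/\eta)$ times longer. A logarithmically small fraction of the data can therefore spoil a constant fraction of the iterates. There are three results.

- **Upper bound.** If the conditional bias of the covariance at lag $k$ is $o(1/\log k)$, the algorithm converges from every initialization and for every block size (Theorem 4.2).
- **Lower bound.** A bias of $O(1/\log k)$ is not enough. The success probability can be forced arbitrarily close to $1/\binom mr$ (Theorem 4.6). This gives the exact mixing threshold (Corollary 4.7).
- **No mixing rate.** For any ergodic series with four moments, the fraction $\phi_j$ of bad step sizes in $(2^{-j-1},2^{-j}]$ satisfies $\sum_j1/\log(e/\phi_j)<\infty$. This condition cannot be improved (Theorem 4.8).

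Several earlier works are close to ours. Kumar and Sarkar (2023) remove downsampling and obtain a sharp rate for $r=1$, assuming a reversible chain with a spectral gap. An, Liao and Ma (2026) treat nonconvex SGD under $\phi$-mixing, locally near a minimizer.

The closest negative result is by Zheng (2026), who proves linear regret for Oja's algorithm on deterministic streams. That construction uses the fact that products of positive definite matrices can rotate, as ours does. Its streams are tailored to the step sizes and disturb the algorithm in every round. Our series is stationary and mixing, one series defeats a whole family of schedules, and the mixing rate is the best possible. The idea that rare rotations destroy a dominant direction comes from the theory of Lyapunov exponents (Kifer, 1982; Bochi, 2002).

Buzaglo, Garber, Hazan and Shamir (2026) bound the regret on average over a random step size, by extending the potential argument of Garber (2025) to complex step sizes. Theorem 4.8 uses the same extension and determines how large the set of bad step sizes can be.

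**Notations:** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. In matrix products, later factors stand on the left. The error of an orthonormal frame is $\operatorname{err}(U)=\|\sin\Theta(U,U^*)\|_{\rm F}^2$, where $\Theta$ collects the principal angles. We put $N=\binom mr$. The constant $C$ may change from line to line.

## 2 Bias Control under Slow Mixing

Let $(z_k)_{k\in\mathbb Z}$ be strictly stationary, with $\Sigma=\mathbb Ez_0z_0^\top$ and $\mathcal F_k=\sigma(z_i:i\le k)$. We call the series sub-Gaussian if $\mathbb Ee^{c\|z_0\|^2}<\infty$ for some $c>0$.

**Definition 2.1 (Mixing Coefficient).** For a Markov chain with $k$-step kernel $p^k$ and stationary law $\pi$,
$$\beta(k)=\int\mathcal D_{\rm TV}\big(p^k(x,\cdot),\pi\big)\,\pi(dx).$$

Geometric ergodicity corresponds to exponential decay of $\beta$.

**Definition 2.2 (Conditional Bias).** For any stationary series,
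$$\tau(k)=\mathbb E\big\|\mathbb E[z_kz_k^\top\mid\mathcal F_0]-\Sigma\big\|_{\rm F}.$$

By stationarity and Jensen's inequality, $\tau$ is nonincreasing.

**Lemma 2.3.** *A bounded Markov chain has $\tau(k)\le C\beta(k)$. A sub-Gaussian Markov chain has $\tau(k)\le C\beta(k)\log(e/\beta(k))$.*

The proof is in Appendix A. Leaving a saddle point also requires noise. In Chen et al. (2018), this enters through a positive diffusion coefficient. We use the following condition.

**Definition 2.4 (Nondegeneracy).** The series is nondegenerate if, almost surely, the conditional law of $z_0$ given $(z_k)_{k\ne0}$ is not supported on any set $\{z:z^\top Bz=b\}$ with $B\neq0$ symmetric and $b\in\mathbb R$.

**Example 2.5.** A stationary Gaussian vector autoregression with nonsingular innovation covariance is nondegenerate, because the conditional law has a density.

**Example 2.6.** Adding independent $N(0,\sigma^2I)$ noise to each sample makes any series nondegenerate. This preserves the principal subspace and does not increase $\tau$.

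## 3 Downsampled Oja's Algorithm with General Step Sizes

We study the algorithm of Chen et al. (2018) with deterministic step sizes that may vary. Block size $h=1$ gives the usual Oja's algorithm.

> **Algorithm 1.**
> **Input:** block size $h$, step sizes $\eta_s>0$, and an orthonormal $U_0\in\mathbb R^{m\times r}$ independent of the data.
> **For** $s=1,2,\dots$: set $X_s=z_{sh}z_{sh}^\top$ and $U_s=\Pi_{\rm Orth}(U_{s-1}+\eta_sX_sU_{s-1})$.

Here $\Pi_{\rm Orth}$ returns an orthonormal basis of the column span.

## 4 Theory

The following assumption holds throughout.

**Assumption 4.1.** The series is stationary, with $\mathbb Ez_0=0$ and $\mathbb E\|z_0\|^4<\infty$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_m>0$ of $\Sigma$ satisfy $\Delta=\lambda_r-\lambda_{r+1}>0$, where $1\le r<m$.

After a rotation, we may take $\Sigma$ diagonal and $U^*=[e_1,\dots,e_r]$.

### 4.1 Global Convergence by Logarithmic Mixing

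**Theorem 4.2.** *Suppose the series is nondegenerate and $\tau(k)\log k\to0$. For all $\epsilon,\nu\in(0,1)$ there are $C,\delta>0$ with the following property. Let $\eta\le\delta$ and $S\ge C\eta^{-1}\log(1/\eta)$, and suppose that*
$$|\eta_s/\eta-1|\le\delta\quad\text{for } S-C\eta^{-1}\log(1/\eta)<s\le S.$$
*Then $\mathbb P(\operatorname{err}(U_S)>\epsilon)\le\nu$ for every $h$ and every $U_0$.*

The theorem covers constant step sizes, uniformly in the length of the run. Taking $\eta=\eta_S$, it also gives consistency for $\eta_s=cs^{-a}$ with $0<a<1$.

*Proof Sketch.* Cut the end of the run into $O(\log(1/\eta))$ epochs, each of length of order $1/\eta$. The assumption on $\tau$ is just enough for all of them to have accurate sample covariances. Nondegeneracy supplies an overlap with $U^*$ that is polynomial in $\eta$, and the accurate epochs amplify it. The full proof is in Appendix B.1.

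### 4.2 Lower Bound by Rare Rotations

Our example has a covariance that switches between regimes. A run of samples with covariance $B$ multiplies the iterate by approximately $e^{tB}$, where $t$ is the sum of the step sizes. A suitable succession of regimes therefore permutes the coordinate axes.

Let $\mathcal G$ be the group of signed permutation matrices of determinant one. The next fact is classical (Ballantine, 1968), and Appendix B.2 gives a short proof.

**Lemma 4.3.** *There is $d=d(m)$ such that every $Q\in\mathcal G$ equals $e^{H_{Q,d}}\cdots e^{H_{Q,1}}$ for symmetric matrices with $\|H_{Q,i}\|\le1/2$.*

**The construction.** There are independent layers $j=1,2,\dots$, each with a scale $\theta_j$, a spacing $T_j$ and an amplitude $A_j$. We require
$$\theta_{j+1}\le\theta_j^8,\qquad 1\le A_j\le T_j\le\log\frac1{\theta_j},\qquad\frac1{\theta_jA_j}\in\mathbb N,\qquad\sum_j\frac1{T_j}\le\frac{\min(1,\lambda_m)}{4d}.\tag{2}$$

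1. At each time, layer $j$ is triggered independently with probability $\theta_j/T_j$. Each trigger carries an independent mark $(Q,V)$. Here $Q$ is uniform on $\mathcal G$, and $V$ is an independent uniform signed permutation matrix.
2. A trigger starts an *excursion* of $d$ phases, each lasting $1/(\theta_jA_j)$ time steps. Phase $i$ prescribes the covariance $A_jV(I+H_{Q,i})V^\top$. A new trigger in the same layer replaces an unfinished excursion. A layer is *busy* during an excursion.
3. The hidden state $y_k$ records the age and mark of the excursion in each busy layer. The highest busy layer prescribes the covariance of $z_k$. If no layer is busy, the covariance is a fixed matrix $\Sigma_0$.

A full excursion has length $L_j=d/(\theta_jA_j)$, so layer $j$ is busy with probability $p_j\le d/(A_jT_j)$. These probabilities are summable, so only finitely many layers are busy at any time.

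**Lemma 4.4.** *Let $(\xi_k)$ be i.i.d. uniform variables, independent of the layers. There are a diagonal $\Sigma_0\succ0$ and a map $F$ such that $z_k=F(y_k,\xi_k)$ has the prescribed covariance given $y_k$, and:*

*(i) $\|z_k\|^2$ is at most twice the trace of the prescribed covariance.*

*(ii) $(z_k)$ is a nondegenerate, stationary, ergodic Markov chain with mean zero and covariance $\Sigma$.*

*(iii) $\beta(k)\le2\sum_{j:L_j>k}p_j$.*

*(iv) If all layers from $j$ upward are deleted, the resulting covariance $\Lambda_j$ is diagonal, with $0\prec\Lambda_j\preceq2\Sigma$.*

The proof is in Appendix B.3. Layer $j$ defeats the algorithm whenever the step size per raw sample, $\eta/h$, is close to $\theta_j$.

**Proposition 4.5.** *For every $\nu\in(0,1)$ there is $C_0=C_0(\Sigma,\nu)\ge1$ with the following property. Assume (2), and assume $C_0T_j\le\log(1/\theta_j)$ for all $j$. Let $j$ be sufficiently large, $h\le\theta_j^{-1/2}$, $\eta=h\theta_j$ and $S\ge C_0T_j/\eta$. If*
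$$|\eta_s/\eta-1|\le e^{-C_0T_j}\quad\text{for } S-C_0T_j/\eta<s\le S,$$
*then, for every $U_0$,*
$$\mathbb P\big(\operatorname{err}(U_S)\le1/3\big)\le1/N+\nu.\tag{3}$$

*Proof Sketch.* Over the last several excursions, the product of the updates is close to an alternating product of diagonal matrices and random permutations. The noise is polynomially small in $\theta_j$ and has too little time to grow. The segments between triggers are exchangeable, so the most recent one has no special influence on which subspace dominates. The full proof is in Appendix B.4.

Choosing the parameters gives the main result.

**Theorem 4.6.** *Let $\varrho$ be positive and nonincreasing, with*
$$\limsup_{k\to\infty}\varrho(k)\log k\log\log k>0.$$
*Fix $\Sigma$, numbers $\nu,a_0\in(0,1)$, and a block size rule $h(\eta)\le1/\eta$. There is a nondegenerate, sub-Gaussian, stationary, ergodic Markov chain with covariance $\Sigma$ and $\beta(k)=O(\varrho(k))$ for which both statements below hold, for every $U_0$.*

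*(a) For every $c>0$, $a\in(0,a_0]$ and $h\ge1$, the step sizes $\eta_s=cs^{-a}$ satisfy (3) for infinitely many $S$.*

*(b) Along a sequence of constant step sizes $\eta\to0$, with block size $h(\eta)$, (3) holds for all $S\ge\nu\eta^{-1}\log(1/\eta)$.*

*If $\limsup_k\varrho(k)\log k>0$, the chain can be taken bounded.*

The chain in (a) does not depend on $c$, $a$ or $h$, because a decreasing schedule passes through every small scale. Part (b) includes the block size and the running time used by Chen et al. (2018). Both parts hold even when $U_0=U^*$.

For $\varrho(k)\asymp1/(\log k\log\log k)$, Lemma 2.3 gives $\tau(k)=O(1/\log k)$. The assumption on $\tau$ in Theorem 4.2 is therefore sharp.

**Corollary 4.7.** *Fix $\Sigma$ and a positive nonincreasing $\varrho$. Consider all nondegenerate sub-Gaussian Markov chains that satisfy Assumption 4.1 and $\beta(k)=O(\varrho(k))$. Fix $c>0$, $a\in(0,1)$, $h\ge1$ and a rule $h(\eta)\le1/\eta$. The following are equivalent.*

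*(i) $\varrho(k)\log k\log\log k\to0$.*

*(ii) On every such chain, $\eta_s=cs^{-a}$ with block size $h$ gives $\operatorname{err}(U_S)\to0$ in probability.*

*(iii) For every such chain and every $\epsilon>0$, there is $C\ge1$ such that every sufficiently small constant step size $\eta$, with block size $h(\eta)$, gives $\mathbb P(\operatorname{err}(U_S)\le\epsilon)\ge3/4$ at $S=\lceil C\eta^{-1}\log(1/\eta)\rceil$.*

*For bounded chains, the same holds with (i) replaced by $\varrho(k)\log k\to0$.*

Both proofs are in Appendix B.5. The factor $\log\log k$ comes from the amplitude. Sub-Gaussian tails permit $A_j\asymp\log T_j$, and an excursion with larger samples completes its rotation sooner.

### 4.3 Extension to Ergodic Time Series

Theorem 4.6(b) concerns a sparse set of step sizes. From a random start, this is unavoidable. Take $h=1$, a constant step size $\eta$ and a uniformly random $U_0$, and define the long-run error
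$$\mathcal E(\eta)=\limsup_{S\to\infty}\frac1S\sum_{s=0}^{S-1}\mathbb E\operatorname{err}(U_s).$$
Let $\phi_j(\epsilon)$ be the fraction, in Lebesgue measure, of $\eta\in(2^{-j-1},2^{-j}]$ with $\mathcal E(\eta)>\epsilon$.

**Theorem 4.8.** *(a) For every ergodic series satisfying Assumption 4.1 and every $\epsilon>0$,*
$$\sum_{j\ge1:\ \phi_j(\epsilon)>0}\frac1{\log(e/\phi_j(\epsilon))}<\infty.$$

*(b) Conversely, fix $\Sigma$ and numbers $\ell_j\in(0,1]$ with $\sum_j1/\log(e/\ell_j)<\infty$. There are a bounded nondegenerate ergodic Markov chain with covariance $\Sigma$, and indices $i_1<i_2<\cdots$, such that $\phi_{i_j}(1/10)\ge\ell_j$ for all large $j$.*

Part (a) needs neither mixing nor nondegeneracy. The proof is in Appendix B.6.

## 5 Discussions

The threshold belongs to the algorithm. On every series above, the sample covariance converges almost surely, so batch PCA is strongly consistent. In the lower bound, Oja's algorithm keeps being returned to saddle points before it has had time to leave them.

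The results have limits. Theorem 4.2 is for a fixed accuracy and does not give the error of order $\eta$ obtained under geometric ergodicity. The lower bound concerns runs of order $\eta^{-1}\log(1/\eta)$ or longer. Its constants are very large, so it marks a limit on possible theorems and does not predict behavior on typical data.

Three questions remain open.

- Can nondegeneracy be dropped from Theorem 4.2 for Markov chains with a random start?
- What is the threshold when the step sizes are chosen from the data?
- Does the same threshold govern SGD on other objectives with strict saddle points?

## A Detailed Proofs in Section 2

### A.1 Proof of Lemma 2.3

Splitting $z_kz_k^\top$ according to whether $\|z_k\|^2\le R$ gives
$$\tau(k)\le2R\beta(k)+2\,\mathbb E\big[\|z_0\|^2\mathbf 1\{\|z_0\|^2>R\}\big].$$
For a bounded chain, the last term vanishes at a fixed $R$. For a sub-Gaussian chain it is at most $Ce^{-cR}$, and we take $R=c^{-1}\log(e/\beta(k))$. ∎

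## B Detailed Proofs in Section 4

We represent an orthonormal frame $U$ by the exterior product $u$ of its columns, called its Plücker vector. This is a unit vector whose $N$ coordinates are the $r\times r$ minors of $U$. Up to a scalar, an update multiplies $u$ by $\wedge^r(I+\eta_sX_s)$.

The matrix $\wedge^r(I+\eta zz^\top)$ is affine in $zz^\top$. For real or complex $\eta$, it is normal, with eigenvalues $1$ and $1+\eta\|z\|^2$.

Let $e^*=e_1\wedge\dots\wedge e_r$. Since $\langle e^*,u\rangle^2$ is the product of the squared cosines of the principal angles,
$$1-\operatorname{err}(U)\le\langle e^*,u\rangle^2\le e^{-\operatorname{err}(U)}.\tag{4}$$
We write $\lambda_*=\lambda_1+\dots+\lambda_r$.

### B.1 Proof of Theorem 4.2

We condition on $U_0$, and we decrease $\delta\le1/2$ as needed.

**Step 1: an invariant cone.** Write vectors as $xe^*+w$ with $w\perp e^*$, and let $\mathcal K=\{\|w\|\le\epsilon|x|\}$. By (4), a frame whose Plücker vector lies in $\mathcal K$ has error at most $\log(1+\epsilon^2)\le\epsilon$.

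Put $t_0=\Delta^{-1}\log4$ and $W^\circ=e^{-t_0\lambda_*}\wedge^re^{t_0\Sigma}$. This diagonal matrix fixes $e^*$, and its other diagonal entries lie in $(0,1/4]$. Suppose $\|W-W^\circ\|\le\epsilon/24$, and let $W$ map $(x,w)$ to $(x',w')$.

- A vector in $\mathcal K$ has norm at most $2|x|$. Hence $|x'|\ge\frac23|x|$ and $\|w'\|\le\frac\epsilon3|x|$, so the image lies in $\mathcal K$.
- A vector outside $\mathcal K$ has norm at most $2\|w\|/\epsilon$. Hence $\|w'\|\le\frac13\|w\|$.

**Step 2: good epochs.** An *epoch* consists of $p$ consecutive pieces, each of $n=\lceil t_0/(p\eta)\rceil$ iterations. It is *good* if, on every piece, the average of the $X_s$ is within $1/p$ of $\Sigma$ in Frobenius norm.

Take $\delta\le p^{-2}$. On each piece of a good epoch, $\sum\eta_sX_s=(t_0/p)\Sigma+O(p^{-2})$. Taking traces gives $\sum\eta_s\|X_s\|=O(1/p)$. The product of the updates over the piece is thus $I+(t_0/p)\Sigma+O(p^{-2})$, and the product over the epoch is $M=e^{t_0\Sigma}+O(1/p)$.

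Fix $p$ so large that $W=e^{-t_0\lambda_*}\wedge^rM$ satisfies the hypothesis of Step 1 on every good epoch. On such an epoch we also have $\sum\eta_s\|X_s\|\le C_2$ for a constant $C_2$.

Let $q=\lceil\sqrt n\rceil$ and $G_s=\mathbb E[X_s\mid\mathcal F_{(s-q)h}]$. Then $\mathbb E\|G_s-\Sigma\|_{\rm F}\le\tau(q)$, and the differences $X_s-G_s$ are orthogonal at lags $q$ and above. The inequalities of Chebyshev and Markov give, uniformly in $h$,
$$\mathbb P(\text{an epoch is not good})\le p\Big(\frac{8p^2q\,\mathbb E\|z_0\|^4}{n}+2p\,\tau(q)\Big)=o\Big(\frac1{\log(1/\eta)}\Big).\tag{5}$$

**Step 3: lucky trials.** A *trial* consists of $k=\lceil(2r+1)\log_2(1/\eta)\rceil$ consecutive epochs. Let $u$ be the Plücker vector at its start, and let $\mathcal W$ be the product of its $k$ matrices $W$. Write $\mathcal W=\mathcal W_0\,(\wedge^rB)$, where $B$ is the product of the first $r$ updates. Call the trial *lucky* if
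$$|\langle e^*,\mathcal Wu\rangle|\ge c_m\eta^{2r}\|\mathcal W_0^\top e^*\|,$$
where $c_m>0$ is fixed in Step 4.

We claim that a lucky trial whose epochs are all good ends in $\mathcal K$. Step 1 applied to $e^*$ gives $|\langle e^*,\mathcal We^*\rangle|\ge(2/3)^k$. Since $\|\wedge^rB\|\le e^{C_2}$, it follows that $\|\mathcal W_0^\top e^*\|\ge e^{-C_2}(2/3)^k$.

If the trial ended outside $\mathcal K$, the iterate would be outside $\mathcal K$ at the start of every epoch. Step 1 would then give $|\langle e^*,\mathcal Wu\rangle|\le3^{-k}/\epsilon$. Together these bounds imply $2^k\le C\eta^{-2r}$, which is false for small $\eta$.

**Step 4: some trial is lucky.** Let $v=\mathcal W_0^\top e^*/\|\mathcal W_0^\top e^*\|$, which is also a Plücker vector. Regard $\Phi=\langle v,(\wedge^rB)u\rangle$ as a polynomial in the first $r$ retained samples $x_1,\dots,x_r$ of the trial. Its coefficients depend only on the other samples. It is linear in each $\mu(x_i)$, where $\mu(x)$ lists $1$ and the quadratic monomials of $x$. Write $[\Phi]$ for the largest absolute value of a coefficient.

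Choose orthonormal bases $(u_i)$ and $(v_i)$ of the two subspaces with $u_i^\top v_l=\sigma_i\mathbf 1\{i=l\}$ and $\sigma_i\ge0$. Evaluate $\Phi$ at $x_i=(u_i+v_i)/\sqrt{\eta_{(i)}}$, where $\eta_{(i)}$ is the corresponding step size. These vectors are orthogonal, so $B=I+\sum_i(u_i+v_i)(u_i+v_i)^\top$ and
$$|\Phi|=\prod_i\big(\sigma_i+(1+\sigma_i)^2\big)\ge1.$$
At this point every monomial has size at most $(8/\eta)^r$. Hence $[\Phi]\ge c_m\eta^r$ for some $c_m>0$ depending only on $m$.

Next define
$$\omega=\min_{\|c\|_\infty=1}\mathbb E\big[\min(|c^\top\mu(z_0)|,1)\ \big|\ (z_l)_{l\ne0}\big].$$
Nondegeneracy and compactness give $\omega>0$ almost surely. Let $\psi(x)$ be the integral over $[0,x]$ of the increasing quantile function of $\omega$. Then $\psi$ is increasing, $1$-Lipschitz and positive on $(0,1]$. If an event $\mathcal A$ and a vector $c$ are determined by $(z_l)_{l\ne0}$, then
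$$\mathbb P\big(\mathcal A\cap\{|c^\top\mu(z_0)|\ge\eta\|c\|_\infty\}\big)\ge\mathbb E[\omega\mathbf 1_{\mathcal A}]-\eta\ge\psi(\mathbb P(\mathcal A))-\eta.\tag{6}$$
By stationarity, this holds at every time index.

Let $\Phi_0=\Phi$, and let $\Phi_i$ be the polynomial obtained by substituting the observed $x_1,\dots,x_i$. Some coefficient of $\Phi_i$ has the form $c^\top\mu(x_i)$, where $\|c\|_\infty=[\Phi_{i-1}]$ and $c$ does not depend on $x_i$. We can therefore apply (6) successively to the events $\{[\Phi_i]\ge\eta[\Phi_{i-1}]\}$, the earlier of which do not depend on $x_i$. Together these events imply that the trial is lucky. So for any event $\mathcal A$ determined before the trial,
$$\mathbb P(\mathcal A\cap\{\text{lucky}\})\ge\psi^{\circ r}(\mathbb P(\mathcal A))-r\eta,$$
where $\psi^{\circ r}$ is the $r$-fold composition.

Put $\gamma=\psi^{\circ r}(\nu/2)$. Fix an integer $J>2/\gamma$, assume $r\eta\le\gamma/2$, and consider $J$ consecutive trials ending at iteration $S$. If all were unlucky with probability above $\nu/2$, then each would be the first lucky one with probability at least $\gamma/2$. This is impossible.

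By (5), all $Jk$ epochs are good with probability at least $1-\nu/2$ for small $\eta$. Thus, with probability at least $1-\nu$, the iterate enters $\mathcal K$ and is still there at time $S$. The trials use $Jkpn\le C\eta^{-1}\log(1/\eta)$ iterations. ∎

### B.2 Proof of Lemma 4.3

Finite products of symmetric positive definite matrices form a group. In a coordinate plane, take noncommuting positive definite $P_1,P_2$, and let $R(t)$ be the rotation in the polar decomposition of $P_1P_2^t$. It lies in the group and is continuous in $t$. We have $R(0)=I$, and $R(1)\ne I$ because $P_1P_2$ is not symmetric.

The group thus contains an arc of rotations of this plane, and hence all of them. Such rotations generate $SO(m)$. Finally, take logarithms of the factors, split each into equal small parts, and pad with zero matrices to reach a length $d$ common to the finite group $\mathcal G$. ∎

### B.3 Proof of Lemma 4.4

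Averaging $VBV^\top$ over $V$ gives $(\operatorname{tr}B/m)I$. The stationary covariance is therefore $\pi_0\Sigma_0+c'I$, where $\pi_0$ is the probability that no layer is busy. By (2),
$$\pi_0\ge\tfrac34,\qquad0\le c'\le\tfrac32\sum_jA_jp_j\le\tfrac38\lambda_m.$$
Set $\Sigma_0=(\Sigma-c'I)/\pi_0$, so that the covariance equals $\Sigma$. The same computation shows that $\Lambda_j$ is diagonal and positive definite, with $\Lambda_j\preceq\Sigma_0+\frac38\lambda_mI\preceq2\Sigma$. This proves (iv).

There are countably many hidden states. Partition $(0,\infty)$ into Borel sets $I_y$, one for each state, each having positive measure in every interval. For a state $y$ with prescribed covariance $B$, emit $z=\sqrt R\,w$, where $R$ and $w$ are independent and:

- $R$ has a density, lies in $I_y\cap(0,2\operatorname{tr}B)$, and has mean $\operatorname{tr}B$;
- $w=g/\|g\|$, where $g$ has the law $N(0,B)$ reweighted by $\|g\|^2/\operatorname{tr}B$.

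Then $z$ is symmetric, has a density, has covariance $B$, and satisfies (i). This defines $F$.

The series is a shift-equivariant function of i.i.d. variables, so it is stationary and ergodic. The hidden state is a Markov chain and can be read from $\|z_k\|^2$, so $(z_k)$ is a Markov chain. Given the hidden path and all other samples, $z_0$ has a density, which implies nondegeneracy. This proves (ii).

For (iii), start two copies from independent stationary states at time $0$, and give them the same triggers, marks and $\xi$'s afterwards. At time $k\ge1$, layer $j$ can differ between the copies only if $L_j>k$ and it was busy at time $0$ in one of them. A union bound completes the proof. ∎

### B.4 Proof of Proposition 4.5

We first record an averaging estimate.

**Lemma B.1.** *Let $Y_1,\dots,Y_l$ be random positive semidefinite matrices with $\operatorname{tr}Y_s\le b$. Suppose their means $\bar Y_s$ satisfy $\sum_s\operatorname{tr}\bar Y_s\le H$, and that $Y_s,Y_{s'}$ are independent when $|s-s'|\ge q$, where $q\in\mathbb N$. With probability at least $1-2\alpha$,*
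$$\Big\|\prod_s(I+Y_s)-\prod_se^{\bar Y_s}\Big\|\le e^{2H/\alpha}\Big(\frac{(1+2lb)\sqrt{2qbH}}{\alpha}+bH\Big).$$

*Proof.* Put $Z_s=\sum_{i\le s}(Y_i-\bar Y_i)$, so that $\mathbb E\|Z_s\|_{\rm F}^2\le2q\sum_i\mathbb E\|Y_i\|_{\rm F}^2\le2qbH$. Let $M_s=\prod_{i\le s}(I+Y_i)$ and $\bar M_s=\prod_{i>s}(I+\bar Y_i)$. Telescoping and summation by parts give
$$M_l-\bar M_0=\sum_s\bar M_s(Y_s-\bar Y_s)M_{s-1}=Z_lM_{l-1}+\sum_{s<l}\bar M_{s+1}(\bar Y_{s+1}Z_s-Z_sY_s)M_{s-1}.$$
The norm of this matrix is at most
$$\exp\Big(\sum_s\operatorname{tr}(Y_s+\bar Y_s)\Big)\Big(\|Z_l\|+2b\sum_s\|Z_s\|\Big).$$
Apply Markov's inequality separately to the exponent and to the second factor. Another telescoping gives $\|\bar M_0-\prod_se^{\bar Y_s}\|\le e^H\sum_s\|\bar Y_s\|^2\le e^HbH$. ∎

We now prove the proposition. Write $\theta,T,A,L,\Lambda$ for the quantities with index $j$. Put
$$\alpha=\nu/5,\qquad n=\lceil\alpha^{-2}\rceil,\qquad K=n/\alpha,\qquad\Gamma=\log(1/\theta).$$
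We will take $C_0\ge K$. The constants $C$ and $C_1$ below depend only on $\Sigma$ and $\nu$, and not on $C_0$.

**Step 1: the last $n$ excursions.** Let $t_1<\dots<t_n\le Sh$ be the last $n$ triggers of layer $j$. Put $t_{n+1}=Sh+1$ and $D_i=t_{i+1}-t_i$. The $D_i$ are i.i.d. geometric variables with mean $T/\theta$. Let $Q_i$ be the matrix $VQV^\top$ formed from the $i$-th mark. The $Q_i$ are i.i.d. uniform on $\mathcal G$ and independent of the $D_i$.

Consider three events.

- $\sum_iD_i\le KT/\theta$. This fails with probability at most $\alpha$.
- $D_i\ge L$ for all $i$. This fails with probability at most $nd/T$.
- No layer above $j$ is busy in $(Sh-KT/\theta,Sh]$. For large $j$ we have $KT/\theta+1\le1/\theta_i$ for all $i>j$, so this fails with probability at most $\sum_{i>j}(d+1)/T_i$.

For large $j$, all three hold with probability at least $1-2\alpha$. On the first event, $t_1\ge1$, and the hypothesis on the step sizes covers every iteration with $t_1\le sh\le Sh$. Let $M$ be the product of the updates in these iterations. Let $U$ be the iterate produced by the samples before time $t_1$, with $U=U_0$ if there are none.

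**Step 2: comparison with an ideal product.** Define
$$\widetilde M=e^{nd}\prod_{i=1}^n\big(e^{\theta(D_i-L)\Lambda}Q_i\big).$$
Delete the layers above $j$, keeping the same $\xi_k$. On the three events this does not change $M$. Now condition on a realization of layer $j$ that satisfies the first two events.

The time interval $[t_1,Sh]$ splits into $nd$ phases and $n$ gaps. In a phase, the conditional covariance is the prescribed one. In a gap, it is $\Lambda$. Samples at least $q=\lceil d\theta^{-1/8}\rceil$ apart are conditionally independent, because $L_i\le q$ for all $i<j$.

Apply Lemma B.1 to $Y_s=\eta_sX_s$. We have $\eta\le\theta^{1/2}$, and every remaining amplitude is at most $\Gamma$. We may therefore take $b=C\Gamma\eta$, $l\le KT/\eta+1$ and $H=CT$. With conditional probability at least $1-2\alpha$, and for large $j$,
$$\Big\|M-\prod_se^{\bar Y_s}\Big\|\le e^{CT}\Gamma^3\theta^{3/16}\le e^{CT}\theta^{1/8}.$$

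Within one phase or gap, the $\bar Y_s$ commute. If it contains $x$ raw time steps, its step sizes sum to $\theta x+O(\eta+\theta xe^{-C_0T})$. Replacing this sum by $\theta x$ changes the corresponding matrix exponent by $O(\eta\Gamma+Te^{-C_0T})$.

After these replacements, Lemma 4.3 shows that the $i$-th excursion contributes exactly $e^dQ_i$, so the product becomes $\widetilde M$. The norms of all the exponents sum to at most $CT$. Hence
$$\|M-\widetilde M\|\le e^{C_1T}\big(\theta^{1/8}+e^{-C_0T}\big).$$
Choose $C_0=\max(K,8C_1+8)$. Since $\theta\le e^{-C_0T}$, the right side is at most $2e^{-T}$.

Also $\|\widetilde M^{-1}\|\le1$, so $M=(I+E)\widetilde M$ with $\|E\|\le2e^{-T}$, which tends to zero as $j\to\infty$. The unit Plücker vectors of the spans of $MU$ and $\widetilde MU$ are therefore $o(1)$ apart. By (4), outside an event of probability $4\alpha$, the inequality $\operatorname{err}(U_S)\le1/3$ implies the event
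$$\mathcal B=\{\text{the minor of }\widetilde MU\text{ indexed by }\{1,\dots,r\}\text{ is strictly the largest in absolute value}\}.$$

**Step 3: exchangeability.** We bound $\mathbb P(\mathcal B)$ without conditioning on the events of Step 1. The matrices $R_i=Q_i\cdots Q_1$ are i.i.d. uniform on $\mathcal G$, and
$$\widetilde M=e^{nd}R_nG,\qquad G=\exp\Big(\sum_{i=1}^n\theta(D_i-L)R_i^\top\Lambda R_i\Big).$$
Here we used that every $R_i^\top\Lambda R_i$ is diagonal. The matrix $G$ is a symmetric function of the pairs $(D_i,R_i)$.

Let $\mathcal I^*$ index the largest minor of $GU$ in absolute value, with ties broken lexicographically. Signed permutations act on index sets, and $\mathcal B$ implies $R_n(\mathcal I^*)=\{1,\dots,r\}$.

The event $\{t_1=k\}$ depends only on the triggers of layer $j$ at times $k$ and later. Condition on $t_1$, on $U_0$, and on all driving variables before time $t_1$. Then $U$ is fixed. The pairs $(D_i,R_i)$ are i.i.d. conditioned on $\sum_iD_i$, so they are exchangeable.

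Let $f_{\mathcal I}$ be the fraction of $i\le n$ with $R_i(\mathcal I)=\{1,\dots,r\}$. Since $\mathcal G$ acts transitively on $r$-subsets, $f_{\mathcal I}$ has mean $1/N$ and variance at most $1/(nN)$. Exchangeability gives
$$\mathbb P(\mathcal B)\le\mathbb Ef_{\mathcal I^*}\le\mathbb E\max_{\mathcal I}f_{\mathcal I}\le\frac1N+\Big(\sum_{\mathcal I}\operatorname{Var}f_{\mathcal I}\Big)^{1/2}\le\frac1N+\alpha.$$
Adding the exceptional probability $4\alpha$ proves (3). ∎

### B.5 Proof of Theorem 4.6 and Corollary 4.7

Choose a rapidly increasing sequence $k_j$ with $\varrho(k_j)\ge c_1/(\log k_j\log\log k_j)$ for some $c_1>0$. Set
$$\kappa=\tfrac12\min(\nu,1-a_0),\qquad\eta^{(j)}=\sqrt{d/k_j},\qquad\theta_j=\frac{\eta^{(j)}}{h(\eta^{(j)})},\qquad T_j=\frac{\kappa}{C_0}\log\frac1{\theta_j}.$$
Then $d/k_j\le\theta_j\le\sqrt{d/k_j}$, so $T_j\asymp\log k_j$. Choose $A_j\in[\log T_j,2\log T_j]$ with $1/(\theta_jA_j)$ an integer. If $k_1$ is large and the sequence is sparse enough, (2) holds. In particular $T_{j+1}\ge8T_j$.

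**Tails.** When $j$ is the highest busy layer, $\|z_k\|^2\le3mA_j\le6m\log T_j$. Hence
$$\mathbb Ee^{\|z_0\|^2/(12m)}\le C+d\sum_jT_j^{-1/2}<\infty.$$

**Mixing.** Given $k$, let $i$ be the first index with $L_i>k$. Then $k<L_i\le k_i$, and Lemma 4.4 gives
$$\beta(k)\le\sum_{j\ge i}\frac{2d}{T_j\log T_j}\le\frac{4d}{T_i\log T_i}\le C\varrho(k_i)\le C\varrho(k).$$
For the bounded case, choose $k_j$ with $\varrho(k_j)\ge c_1/\log k_j$, and take $A_j\in[1,2]$. The same computation gives $\beta(k)\le4d/T_i\le C\varrho(k)$.

**Part (a).** Put $\eta=h\theta_j$ and $S_j=\lceil(c/\eta)^{1/a}\rceil$. Since $1/a-1\ge2\kappa$,
$$\frac{C_0T_j/\eta}{S_j}=O\Big(\theta_j^{1/a-1}\log\frac1{\theta_j}\Big)=o(\theta_j^\kappa).$$
Over the last $C_0T_j/\eta$ iterations, we thus have $|\eta_s/\eta-1|=o(\theta_j^\kappa)$. Since $\theta_j^\kappa=e^{-C_0T_j}$, Proposition 4.5 applies at $S=S_j$ for all large $j$.

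**Part (b).** Take $\eta=\eta^{(j)}$. From $\eta^2\le\theta_j$ we get $h(\eta)\le\theta_j^{-1/2}$ and $C_0T_j\le\nu\log(1/\eta)$. Proposition 4.5 applies again.

**The corollary.** Under (i), Lemma 2.3 gives $\tau(k)\log k\to0$, so Theorem 4.2 gives (ii) and (iii). If (i) fails, apply Theorem 4.6 with $\nu=1/10$ and $a_0=a$. Since $N\ge2$, the bound (3) is at most $3/5$, so (ii) and (iii) both fail. The bounded case is identical. ∎

### B.6 Proof of Theorem 4.8

We use a quantitative estimate in the spirit of Ahlfors and Heins (1949).

**Lemma B.2.** *Let $f$ be a real rational function with $f(0)=1$ and $|f|\le1$ on $\{\operatorname{Re}\eta\ge0\}$, and put $V=-f'(0)$. Let $E_j\subset(2^{-j-1},2^{-j}]$ have relative measure $\phi_j$. Then, with an absolute constant $C$,*
$$\sum_{j:\phi_j>0}\frac1{\log(e/\phi_j)}\cdot\frac1{|E_j|}\int_{E_j}\Big(\frac{-\log|f(\eta)|}{\eta}-V\Big)_+d\eta\le CV.$$

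*Proof.* Factor
$$f(\eta)=f_0(\eta)\prod_b\frac{1-b\eta}{1+\bar b\eta},$$
where $1/b$ runs over the zeros of $f$ in the open right half-plane, with multiplicity. Each fraction has modulus one on the imaginary axis and at infinity. By the maximum principle, $g_0=-\log|f_0|$ is nonnegative and harmonic in the half-plane. By Harnack's inequality, $g_0(\eta)/\eta$ is nonincreasing for $\eta>0$. Hence
$$0\le g_0(\eta)/\eta\le g_0'(0)=V-\sum_b2\operatorname{Re}b.$$
It follows that $\sum_b2\operatorname{Re}b\le V$ and
$$\frac{-\log|f(\eta)|}\eta-V\le\sum_b2\operatorname{Re}b\,\big(\Psi(\eta b)-1\big),\qquad\Psi(\zeta)=\frac1{4\operatorname{Re}\zeta}\log\Big(1+\frac{4\operatorname{Re}\zeta}{|1-\zeta|^2}\Big).$$

Write $t=|\zeta|$. We always have $\Psi\le|1-\zeta|^{-2}$. This gives $\Psi\le1$ for $t\ge2$, $\Psi\le1+6t$ for $t\le1/2$, and $\Psi\le4$ for $\operatorname{Re}\zeta\le1/2$. In the remaining case, $\Psi\le\log(|1+\zeta|/|1-\zeta|)\le\log(3/|1-t|)$. Thus
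$$(\Psi-1)_+\le6t\,\mathbf 1\{t<2\}+\log\frac1{|1-t|}\,\mathbf 1\{1/2<t<2\}.$$

Fix $b$ and put $t=\eta|b|$. The suprema of the first term over the dyadic intervals sum to at most $48$. The second term is nonzero on at most three of these intervals. For each of them, the set $|b|E_j$ has measure at least $\phi_j/4$. By rearrangement, the average of the second term over $E_j$ is then at most $1+\log(8/\phi_j)$.

The weighted sum of the averages of $(\Psi(\eta b)-1)_+$ is therefore bounded by an absolute constant. Multiplying by $2\operatorname{Re}b$ and summing over $b$ proves the lemma. ∎

**Part (a).** Let $M_S=\prod_{s\le S}(I+\eta X_s)$. By subadditivity, the limit
$$\chi(\eta)=\lim_{S\to\infty}S^{-1}\mathbb E\log\|\wedge^rM_S\|$$
exists. We bound it from both sides.

*Upper bound.* Put $P_s=U_sU_s^\top$, and let $u_0$ be the Plücker vector of $U_0$. The volume changes telescope:
$$\log\|(\wedge^rM_S)u_0\|=\frac12\sum_s\log\Big(1+(2\eta+\eta^2\|z_s\|^2)\,z_s^\top P_{s-1}z_s\Big)\le\sum_s\Big(\eta\operatorname{tr}(P_{s-1}X_s)+\frac{\eta^2}2\|z_s\|^4\Big).$$
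A top right singular vector $v$ of $\wedge^rM_S$ can be chosen to be a Plücker vector. For uniform $U_0$, the mean $\mathbb E\log|\langle v,u_0\rangle|$ is a finite constant depending only on $m$ and $r$. So the left side has mean at least $\mathbb E\log\|\wedge^rM_S\|-C$.

All singular values of $I+\eta X_s$ are at least one, which gives
$$\|P_s-P_{s-1}\|_{\rm F}=\sqrt2\,\|(I-P_{s-1})U_s\|_{\rm F}\le\sqrt2\,\eta\|z_s\|^2.$$
Freeze $P$ at the start of a block of $q$ iterations. The block average of $\mathbb E\operatorname{tr}(P_{s-1}(X_s-\Sigma))$ is then seen to be at most
$$\sqrt r\,\mathbb E\Big\|\frac1q\sum_{s=1}^qX_s-\Sigma\Big\|_{\rm F}+\sqrt2\,q\eta\,\mathbb E\|z_0\|^4.$$
For $q=\lceil\eta^{-1/2}\rceil$, the ergodic theorem shows that this is $o(1)$ as $\eta\to0$. Finally, $\operatorname{tr}(P_s\Sigma)\le\lambda_*-\Delta\operatorname{err}(U_s)$. Letting $S\to\infty$ gives
$$\chi(\eta)/\eta\le\lambda_*-\Delta\,\mathcal E(\eta)+o(1).\tag{7}$$

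*Lower bound.* As in Buzaglo et al. (2026), consider
$$f_S(\eta)=\frac{\det(U^{*\top}M_SU^*)}{\prod_{s\le S}(1+\eta\|z_s\|^2)}.$$
For $\operatorname{Re}\eta\ge0$, we have $\|\wedge^r(I+\eta X_s)\|=\big|1+\eta\|z_s\|^2\big|$, so $|f_S|\le1$. Moreover $f_S(0)=1$, and
$$V_S=-f_S'(0)=\sum_s\big(\|z_s\|^2-\|U^{*\top}z_s\|^2\big),\qquad\mathbb EV_S=S(\operatorname{tr}\Sigma-\lambda_*).$$
Define
$$g(\eta)=\liminf_{S\to\infty}\frac1S\,\mathbb E\Big(\frac{-\log|f_S(\eta)|}{\eta}-V_S\Big)_+.$$
Using $\|\wedge^rM_S\|\ge|\det(U^{*\top}M_SU^*)|$ and $\log(1+x)\ge x-x^2/2$, we obtain
$$\chi(\eta)/\eta\ge\lambda_*-g(\eta)-O(\eta).\tag{8}$$

*Conclusion.* Let $E_j$ be the set of $\eta\in(2^{-j-1},2^{-j}]$ with $\mathcal E(\eta)>\epsilon$. By (7) and (8), there is $j_0$ such that $g\ge\Delta\epsilon/2$ on $E_j$ for all $j\ge j_0$. Apply Lemma B.2 to $f_S$, take expectations, divide by $S$, and use Fatou's lemma:
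$$\frac{\Delta\epsilon}2\sum_{j\ge j_0:\ \phi_j(\epsilon)>0}\frac1{\log(e/\phi_j(\epsilon))}\le C(\operatorname{tr}\Sigma-\lambda_*)<\infty.$$

**Part (b).** Take $\nu=1/10$ in Proposition 4.5, and put $A_j=1$ and $T_j=C_0^{-1}\log(1/\ell_j)$. The sum $\sum_j1/T_j$ over large $j$ converges, so the conditions on $T_j$ alone in (2) hold after omitting finitely many layers. Choose $\theta_j=2^{-i_j}$ decreasing fast enough that the other conditions hold and $C_0T_j\le\log(1/\theta_j)$.

Apply the proposition with $h=1$. For large $j$, every constant step size in $[(1-\ell_j)\theta_j,\theta_j]$ satisfies (3) for all large $S$. Its long-run error is therefore at least $\frac13\cdot\frac25>\frac1{10}$. This interval occupies a fraction at least $\ell_j$ of $(\theta_j/2,\theta_j]$. ∎
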